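# Nonconvergence of a nonmonotone projected gradient method with growing memory for strictly convex non-Euclidean norms in dimension at least four

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fazzio and Schuverdt proved full convergence of a nonmonotone projected gradient method for convex multiobjective problems under a solvability condition. Their proof uses the Euclidean norm and averaging weights $\eta_k$ bounded away from one. We study whether both restrictions can be relaxed. For every strictly convex non-Euclidean norm on $\mathbb R^n$, $n\ge4$, and every prescribed sequence $\eta_k\to1$, however slow, we construct a coercive convex function with Lipschitz gradient on which the method, with a constant steplength, accumulates at every point of a segment. In Euclidean norms, slowly growing memory preserves full convergence when the gradients are Lipschitz, so this property characterizes them among strictly convex norms for $n\ge4$. The dimension cannot be lowered. If $n\le3$ and the squared norm is strongly convex with Lipschitz gradient, slowly growing memory gives full convergence for every unconstrained, coercive, convex scalar problem with Lipschitz gradient.

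**Keywords** Multiobjective optimization · Projected gradient methods · Nonmonotone line search · Full convergence · Inner product norms

## 1 Introduction

We study the multiobjective optimization problem

$$\text{Minimize } F(x)\ \text{ subject to } x\in C, \tag{1}$$

where $F=(F_1,\dots,F_r):\mathbb R^n\to\mathbb R^r$ has convex, continuously differentiable components and $C$ is nonempty, closed and convex. A point $x^*\in C$ is weakly Pareto optimal if no $x\in C$ satisfies $F(x)<F(x^*)$.

Fazzio and Schuverdt [4] combined the projected gradient method (PGM) of Graña Drummond and Iusem [7] with the line search of Zhang and Hager [19]; see also [12]. A trial point is compared with an average $C^k$ of past objective values. The newest value enters this average with weight $1/Q_k$, where $Q_{k+1}=\eta_kQ_k+1$ and $\eta_k\in[0,1]$. We call $Q_k$ the *memory*. Theorem 3 of [4] states that the iterates converge to a weakly Pareto optimal point if $\sup_k\eta_k<1$ and the set

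$$L=\{x\in C: F(x)\le C^k\text{ for all }k\} \tag{2}$$

is nonempty. The method in [4] is written for an arbitrary norm. The proof of this theorem, however, is a quasi-Fejér argument, as in [3, 5], and needs an inner product.

We ask for which norms full convergence survives when $\eta_k\to1$. Our results are the following.

- Let $n\ge4$ and let the norm be strictly convex and not Euclidean. For any prescribed weights with $Q_k\to\infty$, full convergence fails for some unconstrained, coercive, convex scalar objective with Lipschitz gradient (Theorem 1). This is our main result. It covers all $\ell_p$ norms with $1<p<\infty$, $p\ne2$, and norms arbitrarily close to the Euclidean one.
- For a Euclidean norm and Lipschitz gradients, the conclusion of [4] holds if $L\neq\emptyset$ and $Q_k=O(k^\nu)$ with $\nu<1/3$. This turns Theorem 1 into a characterization of Euclidean norms among strictly convex ones for $n\ge4$ (Theorem 2).
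- Let $n\le3$ and let the squared norm be strongly convex with Lipschitz gradient. The same growth of memory gives full convergence for all unconstrained, coercive, convex scalar objectives with Lipschitz gradient (Theorem 3). Thus the dimension four is sharp.

The example rests on a geometric fact. In a non-Euclidean norm, three gradient steps can close a triangle modulo a direction $e$ and still produce a displacement along $e$, although all three gradients are orthogonal to $e$. A long memory accepts many turns of this helix in exchange for very little decrease. The triangle takes two dimensions, the displacement a third, and the decrease a fourth.

The full convergence results for averaged line searches in [10, 16] assume the Kurdyka–Łojasiewicz property and bounded memory. For general norms, Ohta and Sturm [14] and Ohta [13] showed that gradient flows of convex functions need not be contractive, and Richtárik and Qian [17] analyze a gradient method without Fejér monotonicity. Losing these properties does not by itself prevent convergence. The closest counterexamples we know are those of Bolte and Pauwels [2], who found smooth convex problems on which exact line search and several other methods do not converge. As far as we know, none of these works relates the memory of a line search to the norm. The technique of prescribing an orbit and recovering the objective by convex interpolation comes from [6, 18].

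Section 2 recalls the method and two known theorems. Section 3 constructs the example. Sections 4 and 5 treat the Euclidean and the three-dimensional cases, and Sect. 6 gives conclusions.

**Notation** Inequalities between vectors are componentwise. The canonical inner product and its norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. The method uses a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. A norm is *Euclidean* if some inner product induces it, and *strictly convex* if its unit sphere contains no segment. We write $t^\pm=\max\{\pm t,0\}$, and $a_k\lesssim b_k$ if $a_k\le cb_k$ with $c$ independent of $k$. Once a vector $e$ with $|e|=1$ is fixed, $Y$ is its orthogonal complement and $\Pi$ is the orthogonal projection onto $Y$.

## 2 The nonmonotone projected gradient method in a general norm

### 2.1 The algorithm

Throughout, $\|\cdot\|$ is strictly convex, which makes the search direction unique. Let $\varphi_x(v)=\max_i\langle\nabla F_i(x),v\rangle$.

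**Algorithm 2.1** ([4]). Fix $\sigma\in(0,1)$, weights $\eta_k\in[0,1]$, steplengths $\beta_k\in[\beta_{\min},\beta_{\max}]\subset(0,\infty)$ and $x^0\in C$. Set $Q_0=1$ and $C^0=F(x^0)$. For $k=0,1,\dots$:

1. Compute $v^k=\operatorname{argmin}_{v\in C-x^k}\ \beta_k\varphi_{x^k}(v)+\frac12\|v\|^2$.
2. If $v^k=0$, stop.
3. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
$$F_i(x^k+\alpha v^k)\le C_i^k+\sigma\alpha\langle\nabla F_i(x^k),v^k\rangle,\qquad i=1,\dots,r. \tag{3}$$
4. Set $x^{k+1}=x^k+\alpha_kv^k$, $Q_{k+1}=\eta_kQ_k+1$ and
$$C^{k+1}=\Big(1-\frac1{Q_{k+1}}\Big)C^k+\frac{F(x^{k+1})}{Q_{k+1}}. \tag{4}$$

As in [4], induction shows that Step 3 is well defined and that $F(x^{k+1})\le C^{k+1}\le C^k$. Also $1\le Q_k\le k+1$, and $\eta_k\to1$ implies $Q_k\to\infty$. Put

$$\omega_k=-\varphi_{x^k}(v^k),\qquad s^k=C^{k-1}-F(x^k)=Q_k(C^{k-1}-C^k)\ge0. \tag{5}$$

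**Lemma 1** *If the gradients $\nabla F_i$ are Lipschitz, then $\inf_k\alpha_k>0$ and, for every $i$,*
$$|v^k|^2\lesssim\omega_k\lesssim s_i^{k+1},\qquad F_i(x^{k+1})-F_i(x^k)\lesssim\omega_k .$$

*Proof* Comparison with $v=0$ in Step 1 gives $\|v^k\|^2\le2\beta_k\omega_k$. If $\ell$ is a Lipschitz constant of the gradients, then
$$F_i(x^k+\alpha v^k)\le F_i(x^k)+\alpha\langle\nabla F_i(x^k),v^k\rangle+\tfrac\ell2\alpha^2|v^k|^2 .$$
This gives the last estimate. It also shows that (3) holds once $\ell\alpha|v^k|^2\le2(1-\sigma)\omega_k$, so $\inf_k\alpha_k>0$. Finally, (3) gives $\sigma\alpha_k\omega_k\le s_i^{k+1}$. □

### 2.2 Duality, orthogonality and interpolation

Let
$$\mathcal D(u)=\{g:\langle g,u\rangle=\|u\|^2,\ \|g\|_*=\|u\|\}$$
be the subdifferential of $\frac12\|\cdot\|^2$. This map is locally bounded, has closed graph and satisfies $\mathcal D(tu)=t\mathcal D(u)$ for all real $t$. By strict convexity it is strictly monotone. If $r=1$, $C=\mathbb R^n$, $\beta_k=1$ and $\nabla F(x^k)\in\mathcal D(u)$, then $v^k=-u$.

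We use two known results.

**Theorem A** (James [9]). *Let $n\ge3$. If for every $e\ne0$ the set $\{x:\|x+te\|\ge\|x\|\text{ for all }t\in\mathbb R\}$ is closed under addition, then the norm is Euclidean.*

A *datum* is a triple $P=(x,g,\phi)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$. For two data put
$$B(P',P)=\phi'-\phi-\langle g,x'-x\rangle .$$

**Theorem B** (Azagra and Mudarra [1]; for finite families, [18]). *Let $\mu>0$. Suppose that every ordered pair in a family of data satisfies*
$$B(P',P)\ge\mu|g-g'|^2. \tag{6}$$
*Then there is a convex $f:\mathbb R^n\to\mathbb R$ with $(2\mu)^{-1}$-Lipschitz gradient such that $f(x)=\phi$ and $\nabla f(x)=g$ for every datum of the family.*

## 3 Nonconvergence analysis

In this section $n\ge4$ and the norm is not Euclidean.

Given $e$ with $|e|=1$ and $p\in Y$, let $\Lambda(p)$ be the unique point of least norm $\|\cdot\|$ on the line $p+\mathbb Re$. The map $\Lambda$ is continuous and $\Lambda(tp)=t\Lambda(p)$. Its range is the set in Theorem A. We can therefore fix $e$ so that $\Lambda$ is *not linear*.

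Put $\mathcal D_e(p)=\mathcal D(\Lambda(p))\cap Y$. This set is nonempty by the optimality condition for $\Lambda(p)$. Since $\langle g,\Lambda(p)\rangle=\langle g,p\rangle$ for $g\in Y$, the map $\mathcal D_e$ inherits local boundedness, closed graph, homogeneity and strict monotonicity from $\mathcal D$.

Call $(p_0,p_1,p_2)\in Y^3$ *acute* if $p_0+p_1+p_2=0$ and $\langle g,p_j\rangle<0$ for all $g\in\mathcal D_e(p_i)$ and $i\ne j$.

**Lemma 2** *There is an acute triple with $\Lambda(p_0)+\Lambda(p_1)+\Lambda(p_2)=e$.*

*Proof* We first show that every $p_0\ne0$ belongs to an acute triple. We may assume $\|\Lambda(p_0)\|=1$. On the connected set $\{p\in Y:\|\Lambda(p)\|=1\}$, the function $\|\Lambda(p_0+p)\|$ takes the values $0$ and $2$. So it equals $1$ at some $p_1$. Let $p_2=-p_0-p_1$.

Let $\{i,j,l\}=\{0,1,2\}$ and $g\in\mathcal D_e(p_i)$. The unit vector $\Lambda(-p_l)$ differs from $\Lambda(p_i)$, because $p_j\neq0$. Strict convexity gives $\langle g,-p_l\rangle<1$. Hence $\langle g,p_j\rangle=-1-\langle g,p_l\rangle<0$, and the triple is acute.

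Acute triples form an open subset of the triples with zero sum, because $\mathcal D_e$ is locally bounded with closed graph. Suppose that $\sum_i\Lambda(p_i)=0$ for all acute triples. For any such triple and small $h,h'\in Y$,
$$\Lambda(p_0+h)+\Lambda(p_1+h')=-\Lambda(p_2-h-h')=\Lambda(p_0+h+h')+\Lambda(p_1).$$
Thus $\Lambda(p_0+h+h')-\Lambda(p_0+h)$ does not depend on $h$. The continuous map $h\mapsto\Lambda(p_0+h)-\Lambda(p_0)$ is then additive near $0$, hence linear near $0$. So $\Lambda$ is locally affine on the connected set $Y\setminus\{0\}$. By continuity and $\Lambda(0)=0$, it is linear, a contradiction.

For some acute triple, $\sum_i\Lambda(p_i)$ is therefore a nonzero multiple of $e$. Rescaling the triple finishes the proof. □

The next lemma tilts this triangle to produce a small decrease on each turn. It is the only place where the fourth dimension is needed.

**Lemma 3** *There are constants $0<\gamma\le1\le\Gamma$ with the following property. For every $\rho>0$ there are $\varepsilon\in(0,\rho)$ and vectors $u_i$ and $g_i\in\mathcal D(u_i)\cap Y$, $i=0,1,2$, such that, with $D=u_0+u_1+u_2$,*
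$$\langle g_i,u_j\rangle\le-\gamma\ \ (i\ne j),\qquad\langle g_i,D\rangle=\varepsilon,\qquad|D-e|\le\rho, \tag{7}$$
*and all the numbers $|u_i|$, $|g_i|$, $|\langle g_i,u_j\rangle|$ are at most $\Gamma$.*

*Proof* Take the triple of Lemma 2 and $\bar g_i\in\mathcal D_e(p_i)$. Since $\dim Y\ge3$, there is $w\in Y\setminus\{0\}$ with $\langle\bar g_0,w\rangle=\langle\bar g_1,w\rangle=0$ and $\langle\bar g_2,w\rangle\ge0$. For $s>0$ choose $g_i^s\in\mathcal D_e(p_i+sw)$. Strict monotonicity gives $\langle g_i^s,w\rangle>0$.

Along a sequence $s\to0$ we have $g_i^s\to g_i^0\in\mathcal D_e(p_i)$. The matrices $H^s_{ij}=\langle g_i^s,p_j+sw\rangle$ then converge to a matrix $H^0$ with negative off-diagonal entries and zero row sums.

Consider the following system in $(t,\varepsilon)\in\mathbb R^3\times\mathbb R$:
$$t_i(Ht)_i=\varepsilon\quad(i=0,1,2),\qquad t_0+t_1+t_2=3.$$
For $H=H^0$ it has the solution $(\mathbf 1,0)$, where its derivative is
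$$(\tau,\varepsilon')\mapsto\Big(H^0\tau-\varepsilon'\mathbf 1,\ \sum_i\tau_i\Big).$$
This derivative is injective. Indeed, $(H^0\tau)_i=\sum_{j\ne i}|H^0_{ij}|(\tau_i-\tau_j)$ is nonnegative where $\tau_i$ is largest and nonpositive where it is smallest. A vector in the kernel therefore has $\varepsilon'=0$ and constant $\tau$, hence $\tau=0$.

By the implicit function theorem, the system with $H=H^s$ has solutions $(t,\varepsilon)\to(\mathbf 1,0)$. For small $s$, at an index where $t_i$ is largest,
$$(H^st)_i=\sum_{j\ne i}\langle g_i^s,p_j\rangle(t_j-t_i)+3s\langle g_i^s,w\rangle>0 .$$
Hence $\varepsilon>0$. Put $g_i=t_ig_i^s$ and $u_i=t_i\Lambda(p_i+sw)$. Then $\langle g_i,u_j\rangle=t_it_jH^s_{ij}$, and $(g_i,u_i)\to(g_i^0,\Lambda(p_i))$. All the claims follow for small $s$. □

**Example** For the $\ell_p$ norm on $\mathbb R^4$, with $1/p+1/q=1$, such triples are explicit. Up to positive factors, take
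$$g_0=(2,-1,-1,s),\qquad u_0=(2^{q-1},-1,-1,s^{q-1}),$$
and permute the first three coordinates cyclically. Then $D$ is a multiple of $(2^{q-1}-2)(1,1,1,0)+(0,0,0,3s^{q-1})$. The displacement along $(1,1,1,0)$ vanishes exactly when $p=2$.

We now build a finite piece of orbit. It starts with a straight run, during which the memory can grow. It then follows the helix and ends at a point with zero gradient.

**Proposition 1** *There are constants $\delta,\mu,M>0$, depending only on the norm, with the following property. Take $u_i,g_i,\varepsilon,D$ as in Lemma 3 with $\varepsilon\le\delta$, an integer $T\ge2$, and a positive multiple $N$ of $3$. Then there are data $P_k=(y_k,G_k,\phi_k)$, $-T\le k\le N$, such that, with $d_k=y_k-y_{k+1}$:*

(a) *$G_N=0$, while $d_k\ne0$ and $G_k\in\mathcal D(d_k)\cap Y$ for $k<N$.*

(b) *$|d_k|\le M$, $|G_k|\le M$, $|\phi_k|\le M(N+T)$ and $|y_k+k^+D/3|\le MT$.*

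(c) *Every pair $P_j,P_k$ satisfies (6), strictly if exactly one of $j,k$ equals $N$.*

(d) *Let $c_{-T}\ge\phi_{-T}$ and $c_k=(1-1/q_k)c_{k-1}+\phi_k/q_k$ for $k>-T$. Suppose that all $q_k\ge1$, and that $q_k\ge3(\Gamma+3)/\varepsilon$ for $k\ge-1$. Then $\phi_{k+1}+\|d_k\|^2\le c_k$ for all $k<N$.*

*Proof* Constants in $O(\cdot)$ depend only on $\gamma$ and $\Gamma$, and $\delta\le\frac12$ will be small in terms of these. Write $B(j,k)=B(P_j,P_k)$.

*The helix.* Extend $u_k$ and $g_k$ with period $3$. For $0\le k\le N$ put
$$b_k=\delta2^{k-N},\qquad a_k=1-b_k,\qquad y_k=-\sum_{0\le l<k}a_lu_l .$$
Let $G_k=a_kg_k$ for $k<N$, and $G_N=0$. For $0\le k\le N-3$, (7) gives
$$S_k:=\langle g_k,y_k-y_{k+3}\rangle=a_k\varepsilon+b_k|\langle g_k,u_{k+1}\rangle|+3b_k|\langle g_k,u_{k+2}\rangle| .$$
Since $a_k-a_{k+3}=7b_k$,
$$S_k=\varepsilon+O(b_k),\qquad S_k\ge4\gamma b_k\ge\tfrac\gamma2(a_k-a_{k+3}). \tag{8}$$
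With $\bar a_k=(a_k+a_{k+3})/2$, define
$$\phi_N=0,\qquad\phi_{N-1}=\phi_{N-2}=\gamma/2,\qquad\phi_k=\phi_{k+3}+\bar a_kS_k .$$
Put $\psi_k=\varepsilon(N-k)/3$. Let $\chi_k=0$ if $3$ divides $k$, and $\chi_k=\gamma/2$ otherwise. Summing $\bar a_kS_k=\varepsilon+O(b_k)$ and using $\varepsilon\le\delta$, we get
$$\phi_k=\psi_k+\chi_k+O(\delta). \tag{9}$$
In particular, $|\phi_k-\psi_k|\le1$ for small $\delta$.

*Pairs with $j\equiv k\pmod3$.* Let $0\le k<j\le N$, and let $l$ run over $k,k+3,\dots,j-3$. By (8),
$$B(j,k)=\sum_l(a_k-\bar a_l)S_l\ge\frac\gamma2\sum_l(a_k-\bar a_l)(a_l-a_{l+3})=\frac\gamma4(a_k-a_j)^2. \tag{10}$$
If $j<N$, then $B(k,j)=\sum_l(\bar a_l-a_j)S_l$ has the same lower bound. In that case both quantities are at least $\gamma|G_j-G_k|^2/(4\Gamma^2)$.

*Pairs with $j\not\equiv k\pmod3$.* Let $0\le k<N$ and $0\le j\le N$. Write $j-k=3m+t$ with $m\in\mathbb Z$ and $t\in\{1,2\}$. Up to an error $O(\delta)$, the vector $y_k-y_j$ equals $mD+u_k$ if $t=1$, and $mD+u_k+u_{k+1}$ if $t=2$. By (7), both $\langle g_k,u_k\rangle$ and $\langle g_k,u_k+u_{k+1}\rangle$ are at least $\varepsilon+\gamma$. Therefore
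$$\langle g_k,y_k-y_j\rangle\ge\gamma+\varepsilon(j-k)/3-O(\delta). \tag{11}$$
We have $b_k(j-k)\le\delta2^{k-N}(N-k)\le\delta$. So (9) and (11) give, for small $\delta$,
$$B(j,k)\ge\gamma/2-b_k\varepsilon(j-k)/3-O(\delta)\ge\gamma/4. \tag{12}$$

*The last point.* Let $\kappa=\gamma\delta^2/8$ and $0\le k<N$. By (10) and (12), $B(N,k)\ge\kappa$. Since $\phi_l>\phi_{l+3}$ for all $l$, (8) also gives
$$B(k,N)=\phi_k\ge\min\{\gamma/2,\phi_{N-3}\}\ge\gamma\delta/4\ge\kappa .$$

*The straight run.* Fix $R\ge1$ with $\gamma R^2\ge R\Gamma+\Gamma+2$, and let $W=R^2\|u_0\|^2$. By (7), $W\ge2\gamma R^2$. For $1\le j\le T$ put
$$y_{-j}=jRu_0,\qquad G_{-j}=Rg_0,\qquad\phi_{-j}=\phi_0+(j-\tfrac12)W .$$
Any two of these data have equal gradients and $B=0$. For $0\le k\le N$, (8) and (11) give $\langle g_0,y_0-y_k\rangle\ge0$ when $\delta$ is small. Hence
$$B(k,-j)=B(k,0)+W/2+(R-a_0)\langle g_0,y_0-y_k\rangle\ge\kappa,$$
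$$B(-j,k)=B(0,k)+(j-\tfrac12)W-jR\langle G_k,u_0\rangle\ge j(W/2-R\Gamma)\ge\kappa .$$

All gradients satisfy $|G_k|\le R\Gamma$. The estimates above therefore prove (c) with $\mu=\kappa/(4R^2\Gamma^2)$. Statements (a) and (b) follow from the definitions and (9).

*Proof of* (d). For $k\le-2$, induction gives $\phi_{k+1}+W=\phi_k\le c_k$. Since $q_{-1},q_0\ge2$,
$$c_{-1}\ge\phi_{-1}+W/2=\phi_0+W,\qquad c_0\ge\phi_0+W/2\ge\psi_0+\Gamma+1 .$$
This proves (d) for $k<0$. If $0\le k<N$ and $c_k\ge\psi_k+\Gamma+1$, then
$$c_{k+1}-\psi_{k+1}\ge\Big(1-\frac1{q_{k+1}}\Big)\Big(\Gamma+1+\frac\varepsilon3\Big)-\frac1{q_{k+1}}\ge\Gamma+1+\frac\varepsilon3-\frac{\Gamma+3}{q_{k+1}}\ge\Gamma+1 .$$
By induction, $\phi_{k+1}+\|d_k\|^2\le\psi_k+1+\Gamma\le c_k$ for $0\le k<N$. □

We can now prove the main result.

**Theorem 1** *Let $n\ge4$ and let $\|\cdot\|$ be strictly convex and not Euclidean. Fix $\beta>0$ and any weights with $Q_k\to\infty$, for instance any $\eta_k\to1$. There is a convex $f:\mathbb R^n\to\mathbb R$ that has a Lipschitz gradient, attains its minimum, and has the following property. For every $\sigma\in(0,1)$, Algorithm 2.1 with $F=f$, $C=\mathbb R^n$, $\beta_k=\beta$ and $x^0=0$ generates an infinite sequence with*
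$$\alpha_k=1\ \text{ for all }k,\qquad f(x^k)\to\min f,\qquad\sum_k|x^{k+1}-x^k|^2<\infty .$$
*Moreover, either one of the following can be arranged:*

(a) *$f$ is coercive and the accumulation points of $\{x^k\}$ form a segment of positive length;*

(b) *$|x^k|\to\infty$.*

*The Lipschitz constant of $\nabla f$ has a bound that depends only on the norm and on $\beta$.*

*Proof* Replacing $f$ by $f/\beta$ reduces the claim to $\beta=1$. Put $\varsigma_m=(-1)^{m+1}$ for (a) and $\varsigma_m=1$ for (b). We concatenate rescaled copies of the orbit in Proposition 1, starting from $z_1=0$, $f_1=0$ and $\tau_1=1$.

Suppose that $z_m$, $f_m$ and $\tau_m>0$ are given. Apply Lemma 3 with $\rho=\min\{\delta,\tau_m/2\}$. Then choose $T\ge2$ so that
$$Q_k\ge3(\Gamma+3)/\varepsilon\quad\text{for all }k\ge T-1. \tag{13}$$
For a multiple $N$ of $3$ and $\lambda=-3\varsigma_m/N$, block $m$ consists of the data
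$$\big(z_m+\lambda(y_k-y_{-T}),\ \lambda G_k,\ f_m+\lambda^2(\phi_k-\phi_{-T})\big),\qquad-T\le k\le N .$$
This transformation preserves properties (a), (c) and (d) of Proposition 1. By property (b), we can take $N\ge1/\tau_m$ so large that:

- the point with index $k$ lies within $\tau_m$ of $z_m+\varsigma_m(k^+/N)e$;
- all gradients have length at most $\tau_m$, and all values lie within $\tau_m$ of $f_m$;
- the squared lengths of the steps add up to at most $\tau_m$.

Denote the last datum of the block by $(z_{m+1},0,f_{m+1})$. It satisfies (6) strictly, in both orders, with each of the finitely many other data of the block. When gradients lie in $Y$, the function $B$ depends on the points only through their projections onto $Y$. By continuity, we can choose $\tau_{m+1}\in(0,\tau_m/2]$ so that these inequalities persist when the last datum is replaced by any $(x',g',\phi')$ with
$$g'\in Y,\qquad\max\{|\Pi(x'-z_{m+1})|,\ |g'|,\ |\phi'-f_{m+1}|\}\le2\tau_{m+1}. \tag{14}$$
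This completes the inductive step.

Now delete the last datum of each block. Its point and value reappear at the start of the next block. Add the datum $P_\infty=(\lim_m\Pi z_m,\,0,\,\lim_mf_m)$. Since $\sum_{l>m}\tau_l\le2\tau_{m+1}$, condition (14) holds for $P_\infty$ and for all data in blocks after the $m$-th. The whole family therefore satisfies (6) with the same $\mu$.

Let $f$ be given by Theorem B. The datum $P_\infty$ shows that $f$ attains its minimum, which equals $\lim_mf_m$.

The algorithm visits the points of the blocks in order. Indeed, by Proposition 1(a), the search direction at each point is the vector leading to the next one. At the start of a block we have $C^k\ge f(x^k)$. By (4), (13) and Proposition 1(d), throughout the block
$$f(x^k+v^k)\le C^k-\|v^k\|^2=C^k+\langle\nabla f(x^k),v^k\rangle .$$
So (3) accepts $\alpha=1$ for every $\sigma\in(0,1)$. The size estimates on the blocks give $f(x^k)\to\min f$ and the summability of the squared steps.

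Finally, $|z_{m+1}-z_m-\varsigma_me|\le\tau_m$. In case (b), this and the first size estimate give $|x^k|\to\infty$. In case (a), $z_{2m-1}$ converges to a point $z_*$, and the accumulation points are exactly those of $[z_*,z_*+e]$. In that case add $\frac12\operatorname{dist}(\cdot,\mathbb B)^2$ to $f$, where $\mathbb B$ is a closed Euclidean ball containing the points of all the data. This makes $f$ coercive and preserves the data. □

In both examples $L\ne\emptyset$, since $L$ contains every minimizer. Taking $F=(f,\dots,f)$ gives the same sequences for any number of objectives.

**Remark** The sequences also pass other nonmonotone tests. If $\nabla f$ is $\ell$-Lipschitz, they satisfy the Armijo inequality relaxed by the summable tolerances $\frac\ell2|v^k|^2$, a type of rule studied in [15].

The construction also applies to the max-type rule [8] with any prescribed window length tending to infinity. Replace (13) by the requirement that the window reach at least $3(\Gamma+2)/\varepsilon$ steps back. At index $-1$ it then contains $\phi_{-2}\ge\phi_0+W$. At each index $k\ge0$ it contains a value of at least $\psi_k+\Gamma+1$, which is all that acceptance requires.

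## 4 The Euclidean case

To turn Theorem 1 into a characterization, we need some weights $\eta_k\to1$ that are safe for Euclidean norms. The following proposition supplies them by adapting the quasi-Fejér argument of [4]. We do not claim that its exponent is optimal.

**Proposition 2** *Let the norm be Euclidean, let the $F_i$ be convex with Lipschitz gradients, and let $Q_k=O(k^\nu)$ with $0\le\nu<1/3$. If Algorithm 2.1 generates an infinite sequence and $L\ne\emptyset$, then the sequence converges to a weakly Pareto optimal point.*

*Proof* After a linear change of variables, $\|\cdot\|=|\cdot|$. Since $L\ne\emptyset$, the vectors $C^k$ decrease to a finite limit $C^\infty$. Put
$$E^k=C^k-C^\infty,\quad m_k=\min_iE_i^k,\quad h_k=\min_i\big(F_i(x^k)-C_i^\infty\big),\quad\bar s_k=\sum_is_i^k .$$
The optimality condition in Step 1 gives, for $z\in C$,
$$\langle v^k,z-x^k-v^k\rangle+\beta_k\big(\varphi_{x^k}(z-x^k)+\omega_k\big)\ge0. \tag{15}$$
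For $z\in L$, convexity gives $\varphi_{x^k}(z-x^k)\le-h_k$. Expanding the square and using (15), we obtain
$$|x^{k+1}-z|^2\le|x^k-z|^2+2\alpha_k\beta_k(\omega_k-h_k). \tag{16}$$

We first show that $\sum_k\omega_k<\infty$. By (5), $h_k\ge m_k-\bar s_k$ and $\sum_{k\le N}\bar s_k\lesssim N^\nu$. Sum (16), using Lemma 1 and the monotonicity of $m_k$. This gives $Nm_N\lesssim N^\nu$. Applying Lemma 1 with an index $i$ for which $E_i^N=m_N$, we get
$$\sum_{N\le k<2N}\omega_k\lesssim N^\nu m_N\lesssim N^{2\nu-1}.$$
Summation over dyadic intervals gives $\sum_{k\ge N}\omega_k\lesssim N^{2\nu-1}$.

Next we show that $\sum_kh_k^-<\infty$. Since $\sum_k1/Q_k=\infty$, (5) implies $\limsup_jF_i(x^j)=C_i^\infty$. The last estimate of Lemma 1 then gives
$$h_k^-\lesssim\sum_{j\ge k}\omega_j\lesssim k^{2\nu-1}.$$
Let $N\ge2$. If $F_i(x^k)<C_i^\infty-N^{-2}$, then (4) gives
$$E_i^k+N^{-2}\le(1-1/Q_k)(E_i^{k-1}+N^{-2}).$$
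The sequence $E_i^k+N^{-2}$ is nonincreasing and lies in $[N^{-2},E_i^0+1]$. So this happens for only $O(N^\nu\log N)$ indices $k\in[N,2N)$. Hence
$$\sum_{N\le k<2N}h_k^-\lesssim N^{3\nu-1}\log N+N^{-1},$$
which is summable over powers of two.

By (16), $|x^k-z|$ converges for every $z\in L$. In particular, the sequence has an accumulation point $\bar x$. It belongs to $L$ because $F(x^k)\le C^k$, so $x^k\to\bar x$.

If some $z\in C$ had $F(z)<F(\bar x)$, convexity would give $\limsup_k\varphi_{x^k}(z-x^k)<0$. This contradicts (15), since $\omega_k\to0$ and $v^k\to0$. □

**Theorem 2** *Let $n\ge4$, let $\|\cdot\|$ be strictly convex, and fix $\sigma\in(0,1)$ and $\beta_k=\beta>0$. The following are equivalent.*

(a) *The norm is Euclidean.*

(b) *There are weights $\eta_k\to1$ such that, for every convex problem (1) with Lipschitz gradients, every infinite sequence of Algorithm 2.1 with $L\ne\emptyset$ converges to a weakly Pareto optimal point.*

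(c) *There are weights $\eta_k\to1$ such that every infinite sequence of Algorithm 2.1 converges whenever $r=1$, $C=\mathbb R^n$ and the objective is convex and coercive with Lipschitz gradient.*

*Proof* The weights $\eta_k=\big((k+2)^{1/4}-1\big)/(k+1)^{1/4}$ lie in $[0,1]$, tend to $1$ and give $Q_k=(k+1)^{1/4}$. So (a) implies (b) by Proposition 2. Clearly (b) implies (c), and (c) implies (a) by Theorem 1. □

## 5 The three-dimensional case

Call a norm *regular* if $\frac12\|\cdot\|^2$ is strongly convex with Lipschitz gradient. A non-Euclidean example, for every $n\ge2$, is $(\|x\|_4^2+|x|^2)^{1/2}$.

For a regular norm, the map $U=\nabla\frac12\|\cdot\|_*^2$ is Lipschitz and strongly monotone, and $U(tg)=tU(g)$ for all real $t$. For an unconstrained scalar objective $f$, the iteration reads
$$x^{k+1}=x^k-U\big(\alpha_k\beta_k\nabla f(x^k)\big).$$

The next lemma gives a substitute for the Fejér inequality near the middle of a segment $[-\rho e,\rho e]$ of solutions. The function $A$ in its proof is the classical antinorm of a normed plane; see [11].

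**Lemma 4** *Let $n=3$ and let the norm be regular. There are constants $c\in(0,\frac12]$ and $K\ge1$, depending only on the norm, with the following property. For every $e$ with $|e|=1$ there is a function $V$ such that $|x|\le V(x)\le K|x|$ for all $x$, and*
$$V(x-U(g))\le V(x)+K|g|^2/|\Pi x| \tag{17}$$
*whenever $\Pi x\ne0$, $|x|\le c\rho$ and $\langle g,x\rangle\ge\rho|\langle g,e\rangle|$ for some $\rho>0$.*

*Proof* All bounds below depend only on the norm. Use orthonormal coordinates with $e=(0,0,1)$, and let $y^\perp$ be the rotation of $y\in Y$ by $\pi/2$. Put $A(x)=\|(\Pi x)^\perp\|_*$ and consider the equation
$$\dot\xi=U\big((\Pi\xi)^\perp\big). \tag{18}$$
Take a solution with $\xi(0)\in Y$ and $A(\xi(0))=1$, and let $y=\Pi\xi$. Then
$$\tfrac d{dt}\tfrac12A(y)^2=\langle\dot y,\dot y^\perp\rangle=0,\qquad\det(y,\dot y)=\langle y^\perp,U(y^\perp)\rangle=1 .$$
So $y$ runs around the centrally symmetric curve $\{A=1\}\cap Y$. It first reaches $-y(0)$ at a bounded time $t_0$. Since $U$ is odd, $y(t+t_0)=-y(t)$ and $\dot\xi(t+t_0)=-\dot\xi(t)$. Hence $\xi$ has period $2t_0$.

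We may thus define $\zeta:Y\to\mathbb R$ by $\zeta(sy(t))=s\xi_3(t)$ for $s\ge0$, and put $Z(x)=x_3-\zeta(\Pi x)$. The map $(s,t)\mapsto sy(t)$ has a locally Lipschitz derivative and Jacobian $s$. So $\nabla\zeta$, like $\nabla A$, is bounded, positively homogeneous of degree zero, and Lipschitz on the unit circle of $Y$.

The curves $s\xi(t)+be$ solve (18) and cover the complement of $\mathbb Re$. On them $A=s$ and $Z=b$. Therefore
$$\nabla A(x)\ \text{ and }\ \nabla Z(x)\ \text{ are orthogonal to }\ U\big((\Pi x)^\perp\big). \tag{19}$$

Let $x$ and $g$ be as in the statement. Put $w=\Pi x/|\Pi x|$ and write $g=pw^\perp+qw+g_3e$. The hypotheses give $q|\Pi x|\ge\rho|g_3|/2$. Hence $q\ge0$ and $|g_3|\le2cq$. Comparing $U(g)$ with $U(pw^\perp)$ and using (19), we obtain
$$|\langle\nabla Z(x),U(g)\rangle|\le K_1q$$
for a constant $K_1$.

Since $\langle w^\perp,U(w^\perp)\rangle>0$, we can choose $p'$ so that $\Delta=U(\Pi g)-U(p'w^\perp)$ is orthogonal to $w^\perp$. If $q=0$, then $\Delta=0$. Otherwise strong monotonicity, with modulus $\mu_0$, gives
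$$q\langle w,\Delta\rangle=\langle\Pi g-p'w^\perp,\Delta\rangle\ge\mu_0q^2 .$$
By (19) and Euler's identity, in both cases
$$\langle\nabla A(x),U(\Pi g)\rangle=\langle\nabla A(x),\Delta\rangle=A(w)\langle w,\Delta\rangle\ge c_1q$$
for a constant $c_1>0$. As $|g-\Pi g|\le2cq$, a small enough $c$ ensures $\langle\nabla A(x),U(g)\rangle\ge c_1q/2$.

Let $V_\pm=K_2A\pm Z$ and $V=\max\{V_+,V_-\}$. For a large constant $K_2$ we have $\langle\nabla V_\pm(x),U(g)\rangle\ge0$, and $V\ge|\cdot|$ everywhere. Moreover, for a constant $K_3$ and all $d$,
$$V_\pm(x+d)\le V_\pm(x)+\langle\nabla V_\pm(x),d\rangle+K_3|d|^2/|\Pi x| .$$
For $|d|\le|\Pi x|/2$ this follows from the Lipschitz bound on the gradients and homogeneity. For larger $d$ it holds because $V_\pm$ is globally Lipschitz. Taking $d=-U(g)$ and $K$ large completes the proof. □

**Theorem 3** *Let $n\le3$, let the norm be regular, and let $Q_k=O(k^\nu)$ with $0\le\nu<1/3$. Let $r=1$, $C=\mathbb R^n$, and let $F=f$ be convex and coercive with Lipschitz gradient. Then every infinite sequence of Algorithm 2.1 converges to a minimizer of $f$.*

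*Proof* We may assume $n=3$. Otherwise add variables $t$, use the norm $(\|x\|^2+|t|^2)^{1/2}$ and the objective $f(x)+|t|^2$, and start at $t=0$. Normalize $\min f=0$, and put $f_k=f(x^k)>0$ and $g^k=\nabla f(x^k)$. Let $\ell$ be a Lipschitz constant of $\nabla f$.

The sequence is bounded because $f_k\le C^0$. Convexity therefore gives $f_k\lesssim|g^k|$. Since $\omega_k=\beta_k\|g^k\|_*^2$, Lemma 1 gives $|g^k|^2\lesssim s^{k+1}$. Now $C^k\le C^{k-1}=s^k+f_k$ and $s^k$ is bounded, so
$$(C^k)^2\lesssim s^k+s^{k+1}.$$
Summing over $N<k\le2N$ and using (5), we find $N(C^{2N})^2\lesssim N^\nu C^N$. Thus $\theta_N=N^{1-\nu}C^N$ satisfies $\theta_{2N}^2\lesssim\theta_N$, and is bounded along powers of two. By monotonicity,
$$C^N\lesssim N^{\nu-1}. \tag{20}$$

We claim that
$$\sum_k|g^k|^2/\sqrt{f_k}<\infty. \tag{21}$$
If $f_k\ge C^{k-1}/2$, the $k$-th term is $\lesssim s^{k+1}/\sqrt{C^k}$. Otherwise $s^k>C^{k-1}/2$, and the inequality $|g^k|^2\le2\ell f_k$ shows that the term is $\lesssim s^k/\sqrt{C^{k-1}}$. By (5) and (20),
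$$\sum_{N<k\le2N}\frac{s^k}{\sqrt{C^{k-1}}}\le\sum_{N<k\le2N}2Q_k\big(\sqrt{C^{k-1}}-\sqrt{C^k}\big)\lesssim N^{(3\nu-1)/2}.$$
This is summable over powers of two, which proves (21).

By (20), $f_k\to0$, and hence $x^{k+1}-x^k\to0$. So the set $\Omega$ of accumulation points is compact and connected, and consists of minimizers.

Suppose that $\Omega$ is not a single point. Take $a\in\Omega$ and $z_j\in\Omega\setminus\{a\}$ such that $z_j\to a$ and the directions $e_j=(z_j-a)/|z_j-a|$ converge. With $c$ and $K$ from Lemma 4, choose $j$ and $l$ such that
$$|e_j-e_l|<c/(2K),\qquad\rho:=|z_l-a|\le|z_j-a|/2 .$$
Put $e=e_j$ and move the origin to $a+\rho e$. Then $a=-\rho e$ and $|z_l|<c\rho/(2K)$. The segment $[-\rho e,\rho e]$ lies in $[a,z_j]$, so it consists of minimizers.

Convexity gives $\langle g^k,x^k\rangle\ge\rho|\langle g^k,e\rangle|$. If $|x^k|\le c\rho$, the point $x^k-\Pi x^k$ is a minimizer, and so $|\Pi x^k|\ge\sqrt{2f_k/\ell}>0$. By (17) and (21), there is a summable sequence $\varepsilon_k\ge0$ such that
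$$V(x^{k+1})\le V(x^k)+\varepsilon_k\qquad\text{whenever }|x^k|\le c\rho .$$
Since $z_l\in\Omega$, some $k_0$ satisfies $V(x^{k_0})<c\rho/2$ and $\sum_{k\ge k_0}\varepsilon_k<c\rho/2$. By induction, $|x^k|\le V(x^k)<c\rho$ for all $k\ge k_0$. This contradicts $-\rho e\in\Omega$. □

Thus Theorem 1(a), and the implication from (c) to (a) in Theorem 2, fail for every regular non-Euclidean norm in dimensions two and three.

## 6 Conclusions

For $n\ge4$, the full convergence theorem of [4] cannot be extended to any strictly convex non-Euclidean norm together with any prescribed weights $\eta_k\to1$. It fails already for one coercive convex objective with Lipschitz gradient, although the values tend to the minimum and the steps are square summable. The hypothesis that the norm is not Euclidean cannot be dropped, and the dimension four cannot be lowered.

We have not treated norms that are not strictly convex, or bounded memory in non-Euclidean norms for $n\ge4$. The objective in Theorem 1 depends on the weights, and we have only shown that its gradient is Lipschitz. We do not know whether it can always be chosen twice continuously differentiable.
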